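# The Price of Weight Coupling in Unrolled Networks for Massive Access with Many Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrolled shrinkage networks for joint activity detection and channel estimation (JADCE) are usually simplified by coupling their two weight matrices, because a convergent network must become coupled as its depth grows. We ask whether exact coupling is free when the base station has many antennas. For networks that share one weight matrix across layers and keep a positive threshold, we show that it is not, and we determine its price. Let each of $N$ devices be active with probability $\varepsilon$, and let the preamble length be $\delta N$. If $\delta<2\varepsilon-\varepsilon^2$, every such coupled network has an error floor, whatever the preambles, weight matrix, step sizes and number of antennas. If $\delta>2\varepsilon-\varepsilon^2$, the analytic network ALISTA-GS converges linearly without any false positive, for Gaussian preambles and polylogarithmically many antennas. One additional scalar per layer, which breaks the coupling only to the order of the threshold, extends this guarantee to all $\delta>\varepsilon$, the limit for any estimator. Coupling therefore costs exactly a factor $2-\varepsilon$ in preamble length.

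## I. Introduction

Grant-free access allows a large population of sporadically active devices to transmit without being scheduled. The base station (BS) must then identify the active devices and estimate their channels from a superposition of non-orthogonal preambles. With several antennas, this is the recovery of a row-sparse matrix [2]. Preambles occupy part of each coherence block, so the shortest usable preamble is a basic figure of merit for a receiver.

Algorithm unrolling gives receivers of low complexity by turning the iterative shrinkage thresholding algorithm (ISTA) into a network with trainable weights [3]. Building on [4], [5], the authors in [1] introduced three such networks for row-sparse matrices. LISTA-GS has two weight matrices per layer. They showed that uniform convergence with bounded weights forces these matrices to satisfy a linear relation in the limit of many layers. Imposing this relation in every layer gives LISTA-GSCP, and sharing one weight matrix across layers gives ALISTA-GS. Both simplified networks converge linearly, without false positives, under a mutual coherence condition. For preambles of length $L$, this condition admits $O(\sqrt L)$ active devices.

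However, the thresholds vanish in the same limit. A deviation from coupling that tends to zero can thus remain as large as the threshold, and it is not clear that it can be discarded. We ask how much longer the preambles must be when it is discarded.

### A. Contributions

Let $\varepsilon$ be the activity probability and $\delta$ the preamble length per device.

- We prove that a coupled network with a shared weight matrix and non-summable thresholds has an error floor when $\delta<2\varepsilon-\varepsilon^2$. This holds for **every** preamble matrix, weight matrix and number of antennas. The same bound applies to mixed $\ell_1/\ell_2$-norm minimization with an arbitrary matrix.
- We prove that ALISTA-GS attains this bound, with linear convergence, noise stability and no false positive in any layer. Its Frobenius-norm weight, introduced as a surrogate for the coherence-minimizing weight, is thus optimal in preamble length among shared weights. The noiseless guarantee does not depend on the condition number of the preamble matrix.
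- We prove the same guarantee for all $\delta>\varepsilon$ for a LISTA-GS whose deviation from coupling is a multiple of the identity, of the order of the threshold. A deviation of smaller order does not suffice.

At the activity probability $0.1$ used in [1], the two critical lengths are $0.19N$ and $0.1N$.

### B. Organization and Notations

Section II presents the model. Section III proves the limit for coupled networks, and Section IV gives the convergence analysis. Section V concludes the paper.

We write $A[\mathcal I,\mathcal J]$ for a submatrix, $A_i$ for the $i$-th row, and $A^\dagger$ for the pseudoinverse. The operator and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and $\|v\|$ is the Euclidean norm. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$. The standard concentration inequalities that we use can be found in [19].

## II. System Model and Problem Formulation

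### A. System Model

A BS with $M$ antennas serves $N$ devices, with preamble matrix $S_c\in\mathbb C^{L\times N}$. We use the real-valued model of [1],

$$
Y=SX^\natural+Z,\qquad S=\begin{bmatrix}\Re S_c&-\Im S_c\\ \Im S_c&\Re S_c\end{bmatrix},\qquad X^\natural\in\mathbb R^{2N\times M}. \tag{1}
$$

Device $n$ owns rows $n$ and $N+n$ of $X^\natural$. The activity indicators $a_n$ are independent Bernoulli variables with mean $\varepsilon\in(0,1)$. Let $\mathcal J$ be the set of rows of the active devices. The other rows of $X^\natural$ are zero.

Under Rayleigh fading, $H=X^\natural[\mathcal J,:]$ has independent $\mathcal N(0,1/M)$ entries. Let $U$ be $H$ with each row normalized to unit length. The noise $Z$ has independent $\mathcal N(0,\sigma^2/M)$ entries. Preambles, activities, channels and noise are independent.

We let $N\to\infty$ with $L/N\to\delta\in(0,1)$, and $M$ may depend on $N$. Put

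$$\|X\|_{\rm n}=\|X\|_F/\sqrt{2\varepsilon N},$$

so that $\|X-X^\natural\|_{\rm n}^2$ is the normalized squared error.

### B. Problem Formulation

The shrinkage operator acts on each row by $\eta_\theta(v)=(1-\theta/\|v\|)_+v$. LISTA-GS starts at $X^0=0$ and computes $X^{k+1}=\eta_{\theta_k}(W_1^kY+W_2^kX^k)$. In terms of the *coupling defect*

$$C^k=W_2^k-(I-W_1^kS),$$

this reads

$$
X^{k+1}=\eta_{\theta_k}\big(X^k+W_1^k(Y-SX^k)+C^kX^k\big). \tag{2}
$$

LISTA-GSCP has $C^k=0$. ALISTA-GS has in addition $W_1^k=\gamma_kW^T$. Its analytic weight $W_{\rm a}$ minimizes $\|W^TS\|_F$ subject to $W^TS$ having unit diagonal. When $S$ has full row rank, Lagrange multipliers give (see also [7])

$$
W_{\rm a}^T=\operatorname{diag}(P)^{-1}S^\dagger,\qquad P=S^\dagger S. \tag{3}
$$

With noise, the thresholds prescribed in [1] stay bounded away from zero, as does the threshold of ISTA. This suggests the following criterion.

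**Definition 1.** A class of networks is *reliable* at $(\delta,\varepsilon)$ if, for every $e>0$, there are a noise level $\sigma>0$, preamble matrices, and networks in the class with $\inf_k\theta_k>0$, such that $\limsup_k\|X^k-X^\natural\|_{\rm n}\le e$ w.h.p.

No class is reliable when $\delta<\varepsilon$. Indeed, given $S$ and $\mathcal J$, the component of $H$ in $\ker S[:,\mathcal J]$ is centered Gaussian and independent of $Y$. This kernel has dimension at least $|\mathcal J|-2L$. Hence every estimator has normalized squared error at least $1-\delta/\varepsilon-o(1)$ w.h.p.

### C. Prior Work

Later analyses of unrolled block-sparse networks [6]–[8] retain coherence conditions, and hence the square-root scaling. The benefit of random channels for convex recovery was established in [9], [15].

The two curves in this paper are known for other algorithms with i.i.d. Gaussian matrices. For long blocks, the transition of mixed-norm minimization and of message passing with block soft thresholding approaches $2\varepsilon-\varepsilon^2$, while message passing with James–Stein shrinkage approaches $\varepsilon$ [10]–[12]. Those results leave open whether a designed preamble matrix or a learned weight can improve the first curve. They also do not give either curve for the networks (2), which have no Onsager term.

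We use several earlier ideas. Compensating for shrinkage by a gain underlies gated LISTA [13], where the gain depends on the signal. Here a fixed scalar per layer suffices. The inverse Gram trace in Appendix A is the noise amplification studied in frame theory [14]. We also use restriction to the true support [15] and geometric continuation of the threshold [16].

## III. Fundamental Limit of Coupled Networks

Fix $W\in\mathbb R^{2L\times2N}$, which may depend on $S$ but not on $X^\natural$. Consider any sequence satisfying

$$
X^{k+1}=\eta_{\theta_k}\big(X^k+W^TB^k+D^k\big),\qquad\theta_k\ge0. \tag{4}
$$

The matrices $B^k$, $D^k$ and the thresholds are arbitrary, and may even depend on $X^\natural$. ALISTA-GS is the case $B^k=\gamma_k(Y-SX^k)$, $D^k=0$.

**Theorem 1.** Let $\delta<2\varepsilon-\varepsilon^2$. There is $c=c(\delta,\varepsilon)>0$ such that, for all large $N$, all $M\ge1$ and every $W$, the following holds with probability at least $1-e^{-cN}$. If a sequence (4) satisfies $\|X^j-X^\natural\|_{\rm n}\le c$ for $k<j\le k'$, then

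$$
c\sum_{j=k}^{k'-1}\theta_j\le\|X^{k'}-X^k\|_{\rm n}+\sum_{j=k}^{k'-1}\|D^j\|_{\rm n}. \tag{5}
$$

Near $X^\natural$, each layer moves the active rows by about $-\theta_kU$. A coupled network must undo this with updates from a fixed subspace. The following lemma shows that no subspace allows it.

**Lemma 1.** Let $\delta<2\varepsilon-\varepsilon^2$. There are $c_1,c_2>0$, depending only on $(\delta,\varepsilon)$, with the following property. Let $N$ be large, and let $\Pi$ be an orthogonal projection of rank $2L$ on $\mathbb R^{2N}$. With probability at least $1-e^{-c_2N}$, every $\Gamma\in\mathbb R^{2N\times M}$ whose rows have norm at most one satisfies

$$
\|\Gamma[\mathcal J,:]-U\|_F+\|(I-\Pi)\Gamma\|_F\ge c_1\sqrt N. \tag{6}
$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Choose $\Pi$ whose range contains that of $W^T$. We can write

$$
X^{j+1}=X^j+W^TB^j+D^j-\theta_j\Gamma^j, \tag{7}
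$$

where $\|\Gamma^j_i\|\le1$, and $\Gamma^j_i=X^{j+1}_i/\|X^{j+1}_i\|$ whenever $X^{j+1}_i\ne0$. For $i\in\mathcal J$,

$$\|\Gamma_i^j-U_i\|\le2\min\big\{1,\ \|X_i^{j+1}-X_i^\natural\|/\|X_i^\natural\|\big\}.$$

For $r\le1/2$, the chi-square Chernoff bound gives $\mathbb P(\|H_i\|<r)\le(er^2)^{M/2}\le2r$. Except with exponentially small probability, at most $8rN$ active rows therefore have norm below $r$. For $k\le j<k'$ it follows that

$$\|\Gamma^j[\mathcal J,:]-U\|_F^2\le(32r+8c^2/r^2)N.$$

Choose first $r$ and then $c$ so that the right side is at most $c_1^2N/4$.

We may assume that $\Theta=\sum_{j=k}^{k'-1}\theta_j>0$. The average $\bar\Gamma=\Theta^{-1}\sum_j\theta_j\Gamma^j$ obeys the same bound, and its rows have norm at most one. By (6), $\|(I-\Pi)\bar\Gamma\|_F\ge c_1\sqrt N/2$. On the other hand, summing (7) gives

$$\Theta\,(I-\Pi)\bar\Gamma=(I-\Pi)\Big(X^k-X^{k'}+\sum_jD^j\Big).$$

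This proves (5), after decreasing $c$ if necessary. ∎

**Corollary 1.** On the event of Theorem 1, consider any network (2) with $\sum_k\theta_k=\infty$. Suppose that, for some scalars $\gamma_k$,

$$\|W_1^k-\gamma_kW^T\|_2+\|C^k\|_2=o(\theta_k)\qquad\text{as }k\to\infty.$$

Then $\limsup_k\|X^k-X^\natural\|_{\rm n}\ge c$, for every $\sigma\ge0$.

*Proof.* Otherwise the iterates are bounded, so

$$D^k=(W_1^k-\gamma_kW^T)(Y-SX^k)+C^kX^k=o(\theta_k).$$

Fixing a large $k$ and letting $k'\to\infty$ contradicts (5). ∎

In particular, ALISTA-GS is not reliable below $2\varepsilon-\varepsilon^2$ with any choice of $W$. Neither is LISTA-GSCP with convergent weights.

**Remark 1.** If $X^\natural$ minimizes $\sum_i\|X_i\|$ subject to $SX=SX^\natural$, then some $\Gamma=S^TB$ has rows of norm at most one and $\Gamma[\mathcal J,:]=U$. Lemma 1 excludes this. Thus no preamble design, including binary and Zadoff–Chu sequences, lets mixed-norm minimization succeed below $2\varepsilon-\varepsilon^2$.

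## IV. Convergence Analysis

Throughout this section, we assume that $\delta>\varepsilon$ and $M/\log^2N\to\infty$. We also assume that $S_c$ has full row rank, that $S_cO$ has the same law as $S_c$ for every unitary $O$, and that $\|S^\dagger\|_2\le1$ w.h.p. The last condition only fixes the scale of the noise, and is not needed when $\sigma=0$. These assumptions cover suitably scaled complex Gaussian matrices, and the ill-conditioned matrices obtained by replacing their singular values.

We study the network

$$
X^{k+1}=\eta_{\theta_k}\Big(g_k\big(X^k+\delta W_{\rm a}^T(Y-SX^k)\big)\Big),\qquad X^0=0. \tag{8}
$$

It is a LISTA-GS with $C^k=(g_k-1)I$. For $g_k=1$, it is ALISTA-GS with step size $\delta$.

**Theorem 2 (Convergence rate).** Consider either of the following cases:

- **(a)** $\delta>2\varepsilon-\varepsilon^2$ and $g_k=1$;
- **(b)** $\delta>\varepsilon$ and $g_k=1+t_k$.

Here $t_k=\max\{t_0\rho^k,\tau\}$, and $\theta_k\asymp t_k$ is given by (11) below. There are $t_0,c,C>0$ and $\rho\in(0,1)$, depending only on $(\delta,\varepsilon)$, such that for fixed $0\le\tau\le c$ and $0\le\sigma\le c\tau$, w.h.p.

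$$
X^k[\mathcal J^c,:]=0\quad\text{and}\quad\|X^k-X^\natural\|_{\rm n}\le C(\rho^k+\tau)\qquad\text{for all }k\ge0. \tag{9}
$$

Taking $\tau=\sigma/c$ gives an error $O(\rho^k+\sigma)$. Taking $\tau=\sigma=0$ gives exact recovery at a linear rate. In that case both $\theta_k$ and $C^k$ tend to zero, in agreement with [1, Theorem 1].

Small $\tau>0$, together with Corollary 1 and Section II-B, answers our question.

**Corollary 2.** Let $M/\log^2N\to\infty$. The infimum of the ratios $\delta$ at which a class is reliable equals $2\varepsilon-\varepsilon^2$ for ALISTA-GS with an arbitrary shared weight. It equals $\varepsilon$ for LISTA-GS.

Case (b) also shows that $o(\theta_k)$ cannot be replaced by $O(\theta_k)$ in Corollary 1. The reason is channel hardening. The gain moves an active row by about $t_kH_i$, and shrinkage moves it by about $-t_kU_i$. These nearly cancel because $\|H_i\|\approx1$.

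The proof of Theorem 2 has three steps.

- **A.** We choose good parameters through a scalar recursion.
- **B.** We bound the error of the network restricted to $\mathcal J$.
- **C.** We show that the full network never activates a row outside $\mathcal J$.

### A. Good Parameters

The matrix $P$ in (3) is the real form of a uniformly distributed complex projection of rank $L$. Let $G=P[\mathcal J,\mathcal J]$. We use the following known facts [17], [18]. In probability, the spectral distribution $\nu_N$ of $G$ converges to the Wachter law $\nu$, and the least eigenvalue of $G$ converges to

$$\lambda_-=\big(\sqrt{\delta(1-\varepsilon)}-\sqrt{\varepsilon(1-\delta)}\big)^2>0.$$

The law $\nu$ is supported in $[\lambda_-,1]$, and

$$
\int\lambda\,d\nu=\delta,\qquad\int\lambda^{-1}d\nu=\frac{1-\varepsilon}{\delta-\varepsilon}. \tag{10}
$$

For a function $f$ of $\lambda$, define

$$\|f\|_\nu^2=\int f^2d\nu,\qquad\ell(f)^2=\frac{\varepsilon}{1-\varepsilon}\int\lambda(1-\lambda)f^2d\nu.$$

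The second quantity will measure the interference that an error $f(G)H$ causes in an inactive row.

Put $h_k=g_k/(1+t_k)$. Starting from $x_0=0$, define polynomials in $\lambda$ and thresholds by

$$
y_k=\lambda+(1-\lambda)x_k,\qquad x_{k+1}=h_ky_k,\qquad\theta_k=t_k\|x_{k+1}\|_\nu. \tag{11}
$$

On $[0,1]$ we have $0\le x_k\le1$ and $y_k\ge\lambda$. Hence $\delta t_k/(1+t_0)\le\theta_k\le t_k$. The error polynomial $q_k=1-x_k$ satisfies

$$
q_{k+1}=h_k(1-\lambda)q_k+1-h_k. \tag{12}
$$

**Lemma 2.** In both cases of Theorem 2, there are $t_0>0$, $\rho\in(1-\lambda_-,1)$ and $\kappa<1$ such that $g_k\ell(q_k)\le\kappa\theta_k$ for all $k$ and all $\tau\in[0,t_0]$.

*Proof.* See Appendix B. ∎

Fix these parameters and a number $\lambda_0\in(1-\rho,\lambda_-)$. Fix $c_*\in(0,t_0]$ with $(1+c_*)(1-\lambda_0)<\rho$, and require $c\le c_*$. From now on, $C$ denotes constants that do not depend on $N,M,k,c,\tau$ or $\sigma$.

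We have $t_{k+1}\ge\rho t_k$, and $t_k\le c_*$ after a bounded number of layers. Dividing by $t_{k+1}$ therefore shows, for nonnegative $d_k$, that

$$
d_0\le bt_0,\quad d_{k+1}\le g_k(1-\lambda_0)d_k+bt_k\ \ \forall k\quad\Longrightarrow\quad d_k\le Cbt_k\ \ \forall k. \tag{13}
$$

In particular, $q_k\le Ct_k$ on $[\lambda_0,1]$. By (12), $q_k/t_k$ obeys a contracting affine recursion with convergent coefficients on this interval. Hence both $q_k/t_k$ and $y_k$ converge uniformly there.

### B. Error Bound on the Active Rows

Write $\delta W_{\rm a}^T=\Lambda S^\dagger$ with $\Lambda=\delta\operatorname{diag}(P)^{-1}$, and let $\Lambda_{\mathcal J}=\Lambda[\mathcal J,\mathcal J]$. Set

$$T=I-\Lambda_{\mathcal J}G,\qquad\Xi=\Lambda_{\mathcal J}(S^\dagger Z)[\mathcal J,:].$$

The *restricted network* is (8) with the inactive rows forced to zero. Its active rows $\hat X^k$ and its error $E^k=\hat X^k-H$ satisfy

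$$
V^k=g_k(H+TE^k+\Xi),\qquad\hat X^{k+1}=\eta_{\theta_k}(V^k). \tag{14}
$$

The input to the shrinkage on the inactive rows is $g_k\Lambda[\mathcal J^c,\mathcal J^c]F^k$, where

$$
F^k=(S^\dagger Z)[\mathcal J^c,:]-P[\mathcal J^c,\mathcal J]E^k. \tag{15}
$$

Below, $o(1)$ tends to zero in probability as $N\to\infty$, uniformly in $k$. Put $\omega=M^{-1/2}+N^{-1/2}$, so that $\omega\log N\to0$.

Each diagonal entry of $P$ has the $\mathrm{Beta}(L,N-L)$ law, so $\|\Lambda-I\|_2=o(1)$. Together with standard Gaussian bounds, this shows that w.h.p.:

- $|\mathcal J|=(2\varepsilon+o(1))N$, the spectrum of $G$ lies in $[\lambda_0,1]$, and $\|T\|_2\le1-\lambda_0$;
- all rows of $H$ have norm in $[1/2,2]$, and $\|H\|_2\le C\omega\sqrt N$;
- $\|S^\dagger Z\|_F\le C\sigma\sqrt N$ and $\|S^\dagger Z\|_2\le C\sigma\omega\sqrt N$.

We work on this event.

**Lemma 3.** Uniformly over any fixed family of polynomials $f$ that is totally bounded in $C[\lambda_0,1]$,

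$$
\frac1N\sum_{i\in\mathcal J}\big(\|(f(G)H)_i\|-\|f\|_\nu\big)^2=o(1),\qquad
\frac{\|P[\mathcal J^c,\mathcal J]f(G)H\|_F}{\sqrt{|\mathcal J^c|}}=\ell(f)+o(1).
$$

*Proof.* First fix $f$. Given $\mathcal J$, the law of the complex form of $G$ is invariant under unitary conjugation. Given also the spectrum, each diagonal entry of $f(G)^2$ is thus a quadratic form in a uniform unit vector. It has mean $\int f^2d\nu_N$ and variance $O(1/N)$.

Given $G$, the variable $\|(f(G)H)_i\|^2$ is this entry times $\chi^2_M/M$. The first claim follows from Markov's inequality and $(\sqrt u-\sqrt v)^2\le|u-v|$.

Next, $P^2=P$ gives $P[\mathcal J,\mathcal J^c]P[\mathcal J^c,\mathcal J]=G-G^2$. Given $G$, the squared Frobenius norm in the second claim has mean $|\mathcal J|\int\lambda(1-\lambda)f^2d\nu_N$ and variance $O(N/M)$. This proves the second claim.

Since $\|H\|_F\le C\sqrt N$, the square root of the first expression and both sides of the second are $C$-Lipschitz in $f\in C[\lambda_0,1]$. A finite net gives uniformity. ∎

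**Lemma 4.** If $c$ is small enough, there is $\kappa'<1$ such that, w.h.p., for all $k$,

$$
\|E^k\|_F\le Ct_k\sqrt N,\qquad g_k\|F^k\|_F\le\kappa'\theta_k\sqrt{|\mathcal J^c|}. \tag{16}
$$

*Proof.* For a row $v$ and $m>0$, checking the cases $\|v\|\gtrless\theta$ and $m\gtrless\theta$ gives

$$
\|\eta_\theta(v)-(1-\theta/m)_+v\|\le\min\{1,\theta/m\}\,\big|\|v\|-m\big|. \tag{17}
$$

Let $\Delta^k=\hat X^k-x_k(G)H=E^k+q_k(G)H$. By (11) and (14),

$$V^k-g_ky_k(G)H=g_k\big(T\Delta^k+\Xi+(\Lambda_{\mathcal J}-I)Gq_k(G)H\big).$$

Apply (17) to the rows of $g_ky_k(G)H$ with $m=g_k\|y_k\|_\nu$. For this value, $(1-\theta_k/m)g_ky_k=x_{k+1}$. Since $\eta_\theta$ is nonexpansive in the Frobenius norm, Lemma 3 and $\sigma\le ct_k$ yield

$$\|\Delta^{k+1}\|_F\le g_k(1-\lambda_0)\|\Delta^k\|_F+(Cc+o(1))t_k\sqrt N.$$

As $\Delta^0=0$, (13) gives $\|\Delta^k\|_F\le(Cc+o(1))t_k\sqrt N$. The first bound follows from $q_k\le Ct_k$.

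Now apply Lemma 3 to the family $\{q_k/t_k\}$ in (15), and use Lemma 2. This gives

$$g_k\|F^k\|_F/\sqrt{|\mathcal J^c|}\le(\kappa+Cc+o(1))\theta_k.$$

Choose $c$ with $\kappa+Cc<1$. ∎

### C. No-False-Positive Property

The bound (16) controls an average inactive row. To control every row in every layer, we need two further properties of $\bar F^k=g_kF^k/\theta_k$.

**Lemma 5.** W.h.p.,

$$\sup_k\|\bar F^k\|_2\le C\sqrt{\omega N},\qquad\sup_{k\ge N}\|\bar F^k-\bar F^N\|_F\le1/N.$$

*Proof.* Shrinkage multiplies each row by a number in $[0,1]$. Hence

$$\|\hat X^{k+1}\|_2\le\|V^k\|_2\le g_k(1-\lambda_0)\|\hat X^k\|_2+C\omega\sqrt N,$$

and so $\|V^k\|_2\le C\omega\sqrt N$ for all $k$. Let $\Gamma^k_i=V^k_i/\max\{\|V_i^k\|,\theta_k\}$. Then

$$
E^{k+1}=g_k(TE^k+\Xi)+(g_k-1)H-\theta_k\Gamma^k. \tag{18}
$$

The rows of $\Gamma^k$ with $\|V_i^k\|\ge1/4$ form a matrix of operator norm at most $4\|V^k\|_2$. By (16), $\|V^k-H\|_F\le Ct_k\sqrt N$, so there are at most $Ct_k^2N$ other rows. These form a matrix of operator norm at most

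$$\min\big\{Ct_k\sqrt N,\ \|V^k\|_2/\theta_k\big\}\le C\sqrt{\omega N}.$$

Thus $\|\Gamma^k\|_2\le C\sqrt{\omega N}$. By (13) and (18), $\|E^k\|_2\le Ct_k\sqrt{\omega N}$. Together with (15), this proves the first claim.

For the second claim, note that $g_kt_k/\theta_k$ converges geometrically. It therefore suffices to show that $E^k/t_k$ lies within Frobenius distance $C'\sqrt N\rho_1^k$ of a limit, with $C'$ and $\rho_1<1$ independent of $N$.

Suppose first that $\tau>0$. Then $t_k$ and $g_k$ are eventually constant, and $\theta_k$ converges geometrically. The layer map is then a contraction in $E^k$ with factor at most $\rho$, and it is $\sqrt{2N}$-Lipschitz in $\theta_k$. The assertion follows.

Suppose next that $\tau=0$. Then $\Xi=0$, $\theta_k=t_k+O(t_k^2)$, and $g_k=1+\beta t_k$ with $\beta\in\{0,1\}$. Since $\|H_i\|\ge1/2$,

$$\|\Gamma_i^k-U_i\|\le8\big(\|V_i^k-H_i\|+\theta_k\big).$$

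Hence $\|\Gamma^k-U\|_F\le Ct_k\sqrt N$, and (18) becomes

$$\rho\,\frac{E^{k+1}}{t_{k+1}}=T\frac{E^k}{t_k}+\beta H-U+O(t_k\sqrt N)$$

in the Frobenius norm. The assertion follows from $\|T\|_2\le1-\lambda_0<\rho$. ∎

*Proof of Theorem 2.* Given $\mathcal J$, replace $S_c$ by $S_cO$, where $O$ is the identity on the active devices and an independent Haar unitary on the inactive ones. This preserves the joint law of the model. It leaves $Y$, $G$, $\Lambda_{\mathcal J}$ and $\Xi$ unchanged, and hence also the whole restricted trajectory. It multiplies each $\bar F^k$ on the left by the real form of a Haar unitary.

Condition on the original data, and assume that they satisfy Lemmas 4 and 5. Each row of the rotated $\bar F^k$ is distributed as $e^T\bar F^k$, with $e$ uniform on the unit sphere of $\mathbb R^{|\mathcal J^c|}$. The function $e\mapsto\|e^T\bar F^k\|$ has mean at most $\kappa'$ and Lipschitz constant at most $C\sqrt{\omega N}$. By concentration on the sphere, it exceeds $(1+\kappa')/2$ with probability at most $2\exp(-1/(C\omega))$.

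Take a union bound over the at most $2N$ rows and the layers $k\le N$. The total probability tends to zero because $\omega\log N\to0$. The second part of Lemma 5 covers $k>N$. By equality in law, the original matrices satisfy

$$\sup_k\max_i\|\bar F_i^k\|\le(1+\kappa')/2+1/N\qquad\text{w.h.p.}$$

Since $\|\Lambda\|_2=1+o(1)$, every inactive input row has norm below $\theta_k$. By induction on $k$, the network (8) coincides with the restricted network. The bound (9) now follows from (16). ∎

### D. Error Floor at Finite Depth

Corollary 1 concerns the steady state. For the analytic weight, stopping early does not avoid the floor either, unless one accepts false positives or takes overshooting steps. Let $\lambda_+=\max\operatorname{supp}\nu$.

**Theorem 3.** Let $\varepsilon<\delta<2\varepsilon-\varepsilon^2$ and $\sigma=0$. There is $c=c(\delta,\varepsilon)>0$ with the following property. Fix any depth $K$, thresholds $\theta_k\ge0$, and step sizes $\gamma_k\in[0,\delta/\lambda_+]$. Then, w.h.p., ALISTA-GS with weight $W_{\rm a}$ either has a false positive in some layer or has $\|X^K-X^\natural\|_{\rm n}\ge c$.

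*Proof.* See Appendix C. ∎

## V. Conclusions

With many antennas, the critical preamble length is $(2\varepsilon-\varepsilon^2)N$ for coupled networks with a shared weight. It falls to $\varepsilon N$ once a scalar coupling defect of the order of the threshold is allowed. No choice of preambles improves either length, and Gaussian preambles with the analytic weight attain both.

The converse does not cover coupled networks whose weights keep changing their range. It covers summable thresholds only through (5) and Theorem 3. The convergence theorem uses unitarily invariant preambles and equal average received powers. We have not proved it for binary or Zadoff–Chu preambles.

## Appendix A: Proof of Lemma 1

Since $\delta-\varepsilon<\varepsilon(1-\varepsilon)$, we can choose $\alpha\in(0,1/3]$ and $\zeta>0$ with

$$
(1+3\alpha)(\delta-\varepsilon+4\zeta)<\varepsilon(1-\varepsilon). \tag{19}
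$$

Assume that $L/N\le\delta+\zeta$. Set

$$A=(\Pi[\mathcal J,\mathcal J]+\zeta I)^{-1},\qquad\mu=\frac{\mathbb E\operatorname{tr}A}{2N}.$$

**(1) We show that $\mu>1+3\alpha$.** Write $\Pi=Q^TQ$ with $QQ^T=I_{2L}$. Let $Q_n$ consist of the two columns of $Q$ that belong to device $n$, so that $\sum_nQ_nQ_n^T=I$. Define

$$R=\zeta\Big(\zeta I+\sum_na_nQ_nQ_n^T\Big)^{-1}.$$

Let $R^{(n)}$ be the same matrix with $a_n$ set to zero. It is independent of $a_n$. The matrices $\sum_na_nQ_nQ_n^T$ and $\Pi[\mathcal J,\mathcal J]$ have the same nonzero eigenvalues, so

$$
\operatorname{tr}R=2L-|\mathcal J|+\zeta\operatorname{tr}A. \tag{20}
$$

By the Schur complement formula, the diagonal block of $A$ for an active device $n$ is $(\zeta I+Q_n^TR^{(n)}Q_n)^{-1}$. Put

$$b=\frac1{2N}\sum_n\mathbb E\operatorname{tr}(Q_n^TR^{(n)}Q_n).$$

Independence and Jensen's inequality, applied over eigenvalues, devices and activities, give $\mu\ge\varepsilon/(\zeta+b)$.

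For an inactive device, $R^{(n)}=R$. Using independence again, and then (20),

$$(1-\varepsilon)b=\frac1{2N}\mathbb E\sum_n(1-a_n)\operatorname{tr}(Q_n^TRQ_n)\le\frac{\mathbb E\operatorname{tr}R}{2N}=\frac LN-\varepsilon+\zeta\mu.$$

If $\mu\le1+3\alpha\le2$, these two bounds give

$$\varepsilon(1-\varepsilon)\le\mu(1-\varepsilon)(\zeta+b)\le(1+3\alpha)(\delta-\varepsilon+4\zeta),$$

which contradicts (19).

**(2) We pass from the mean to a high-probability bound.** Activating one device decreases $R$ by a positive semidefinite matrix of rank at most two and norm at most one. By (20), it changes $\operatorname{tr}A$ by at most $2/\zeta$. The bounded differences inequality gives $\operatorname{tr}A\ge2N(1+2\alpha)$, except with probability at most $\exp(-2\alpha^2\zeta^2N)$.

Multiplying the rows of $U$ by independent random signs $\xi_i$ preserves their law. It turns $\operatorname{tr}(U^TAU)$ into $\xi^T(A\circ UU^T)\xi$, where $\circ$ is the entrywise product. Since $UU^T$ has unit diagonal, the Schur product theorem gives

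$$0\preceq A\circ UU^T\preceq\zeta^{-1}I,\qquad\operatorname{tr}(A\circ UU^T)=\operatorname{tr}A.$$

Apply the Hanson–Wright inequality to $\xi$. Except with probability exponentially small in $N$, uniformly in $M$ and $\Pi$,

$$
\operatorname{tr}(U^TAU)\ge2N(1+\alpha). \tag{21}
$$

**(3) We deduce (6).** The ridge regression identity states that

$$\operatorname{tr}(U^TAU)=\min_{\Gamma'=\Pi\Gamma'}\Big\{\|\Gamma'\|_F^2+\zeta^{-1}\|\Gamma'[\mathcal J,:]-U\|_F^2\Big\}.$$

Take $\Gamma'=\Pi\Gamma$, which has $\|\Gamma'\|_F^2\le2N$. By (21), $\|\Gamma'[\mathcal J,:]-U\|_F^2\ge2\alpha\zeta N$. The triangle inequality gives (6) with $c_1=\sqrt{2\alpha\zeta}$. ∎

## Appendix B: Proof of Lemma 2

All pointwise inequalities are on $[\lambda_-,1]$.

**Case (a).** Let $\phi=(1-\lambda)/\lambda$. By (10),

$$
\kappa_0^2:=\frac{\varepsilon}{1-\varepsilon}\int\phi\,d\nu=\frac{\varepsilon(1-\delta)}{(1-\varepsilon)(\delta-\varepsilon)}. \tag{22}
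$$

This is less than one exactly when $\delta>2\varepsilon-\varepsilon^2$. For $\alpha\in(0,\lambda_-)$, take

$$t_0=1/\alpha,\qquad\rho=1-\frac{\alpha\lambda_-}{1+\alpha}.$$

Let $p_k=t_k/(\lambda+t_k)$, which is the fixed point of the $k$-th map in (12), and let $w_k=1-p_k$.

We claim that $q_k\le(1+\alpha)p_k$. This holds for $k=0$, because $(1+\alpha)p_0=(1+\alpha)/(1+\alpha\lambda)\ge1$. If it holds for $k$, then

$$
q_{k+1}-p_k=h_k(1-\lambda)(q_k-p_k)\le\alpha h_k(1-\lambda)p_k. \tag{23}
$$

Since $p_{k+1}\ge\rho p_k$, it follows that

$$q_{k+1}\le\big(1+\alpha(1-\lambda_-)\big)p_k=(1+\alpha)\rho p_k\le(1+\alpha)p_{k+1}.$$

This proves the claim. Since $p_k=t_kw_k/\lambda$ and $h_kt_k\le1$, (23) also gives $x_{k+1}\ge(1-\alpha/\lambda_-)w_k$.

The function $\phi$ is decreasing and $w_k^2$ is increasing. Chebyshev's association inequality yields

$$\ell(p_k)^2=t_k^2\frac{\varepsilon}{1-\varepsilon}\int\phi\,w_k^2\,d\nu\le\kappa_0^2t_k^2\|w_k\|_\nu^2.$$

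Combining these bounds,

$$\ell(q_k)\le\frac{(1+\alpha)\kappa_0}{1-\alpha/\lambda_-}\,\theta_k.$$

The coefficient is less than one for small $\alpha$.

**Case (b).** Here $h_k=1$, so $q_k=(1-\lambda)^k$ and $x_{k+1}\ge\lambda$. For any $\rho\in(1-\lambda_-,1)$,

$$\frac{g_k\ell(q_k)}{\theta_k}\le\frac{(1+t_k)\rho^k}{t_k}\,\frac{\ell(1)}{\|\lambda\|_\nu}\le\Big(1+\frac1{t_0}\Big)\frac{\ell(1)}{\|\lambda\|_\nu}.$$

By (10) and Jensen's inequality,

$$(1-\varepsilon)\big(\|\lambda\|_\nu^2-\ell(1)^2\big)=\int\lambda(\lambda-\varepsilon)\,d\nu\ge\delta(\delta-\varepsilon)>0.$$

Hence a large $t_0$ suffices. ∎

## Appendix C: Proof of Theorem 3

Put $s_k=\gamma_k/\delta$. In place of (11), use $x_0=0$ and

$$q_k=1-x_k,\qquad y_k=x_k+s_k\lambda q_k,\qquad x_{k+1}=(1-\theta_k/\|y_k\|_\nu)_+\,y_k,$$

with $x_{k+1}=0$ if $\|y_k\|_\nu=0$. Since $s_k\lambda_+\le1$, we have $0\le x_k\le1$ on $\operatorname{supp}\nu$.

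The depth is fixed. As in Lemma 4, nonexpansiveness, (17) and Lemma 3 show by induction that the restricted network satisfies $\|\hat X^k-x_k(G)H\|_F=o(\sqrt N)$ for $k\le K$. Its normalized error therefore tends to $\|q_k\|_\nu$. The root mean square norm of its inactive input rows tends to $s_k\ell(q_k)$.

If $s_k\ell(q_k)>\theta_k$ for some $k<K$, the full network w.h.p. has a false positive by layer $k+1$. We may thus assume that $s_k\ell(q_k)\le\theta_k$ for all $k<K$.

Let $m=\int\phi\,d\nu$ and $\Psi_k=\int\phi\,q_k\,d\nu$. The constant $\kappa_0$ in (22) now exceeds one. By the Cauchy–Schwarz inequality,

$$
s_k\int(1-\lambda)q_k\,d\nu\le s_k\ell(q_k)\,\frac m{\kappa_0}\le\theta_k\frac m{\kappa_0}. \tag{24}
$$

Suppose that $\Psi_{k+1}\le m(1-1/\kappa_0)$. Then $\int\phi\,x_{k+1}\,d\nu\ge m/\kappa_0$, and so $0<\|x_{k+1}\|_\nu\le1$. Hence $x_{k+1}=y_k-\theta_kx_{k+1}/\|x_{k+1}\|_\nu$, and (24) gives

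$$\Psi_{k+1}=\Psi_k-s_k\int(1-\lambda)q_k\,d\nu+\theta_k\frac{\int\phi\,x_{k+1}\,d\nu}{\|x_{k+1}\|_\nu}\ge\Psi_k.$$

Since $\Psi_0=m$, there can be no first index at which $\Psi_k\le m(1-1/\kappa_0)$. Therefore

$$\|q_K\|_\nu\ge\frac{\Psi_K}{\|\phi\|_\nu}>\frac{m(1-1/\kappa_0)}{\|\phi\|_\nu}.$$

In the absence of false positives, the full and restricted networks agree. We may take $c$ to be half of the right side. ∎
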